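# Sharp total variation approximations for the residual coefficient of variation at multiple thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical residual coefficient of variation is known to be asymptotically Gaussian at a fixed number of thresholds. This article determines how many order statistics can serve as thresholds if the approximation is to hold in total variation. Let $\Delta$ be the sum of the reciprocals of the gaps between their ranks. For a distribution with a finite fourth moment and a smooth positive density, and for ranks in a fixed central range, the approximation holds if and only if $\Delta\to0$. When all the gaps diverge, the distance is $2\Phi(\sqrt{\Delta/6})-1+o(1)$.

For exponential samples, two-sided bounds are obtained for every sample size and all ranks. The distance has exact order $\min(1,\sqrt\Delta)$, and the error on symmetric sets is $O(\Delta)$. The distance from the multiple-threshold statistic $T_m$ to its weighted chi-square approximation has exact order $2^m/(n\sqrt{m+1})$, uniformly over all $n$ and $m$ for which $n/2^m$ is an integer larger than one.

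## 1 Introduction

The results of Balkema and de Haan (1974) and Pickands (1975) make the generalized Pareto distribution (GPD) the standard model for exceedances over a high threshold. For a GPD with finite variance, the coefficient of variation (CV) of the exceedances does not depend on the threshold, and it equals one only in the exponential case.

Del Castillo, Daoudi and Lockhart (2014) based two diagnostics on this fact: the CV-plot, and a statistic $T_m$ that combines $m+1$ thresholds. They linearize the empirical residual CV under a finite fourth moment (Theorem 2 of the arXiv version). For exponential data they deduce finite-dimensional convergence to an Ornstein–Uhlenbeck process (Corollary 6) and, for fixed $m$, a weighted chi-square limit for $T_m$ (Theorem 8). Del Castillo and Padilla (2016) extended the limit theory to the GPD with shape $\xi<1/4$; see Belzile and Davison (2026) for a recent review.

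These results give convergence in law without a rate. The purpose of this paper is to find the size of the error when the number of thresholds may grow with the sample. The thresholds are order statistics throughout, as they are in the CV-plot and in $T_m$.

At a single threshold the CV is equivalent to Greenwood's statistic, for which Edgeworth expansions follow from Bhattacharya and Ghosh (1978) and Does, Helmers and Klaassen (1987). For many thresholds, the closest results concern the order statistics themselves. Weiss (1969) and Ikeda and Matsunawa (1972) proved joint normality in total variation for a growing number of sample quantiles. Reiss (1989, Section 4.5) bounds the error by the square root of a sum of reciprocal gaps, and the quantity $\Delta$ below comes from that work. Those results do not cover the residual CV, which depends on every observation above the threshold. Our proofs use a Hellinger criterion of the kind given by Kabanov, Liptser and Shiryaev (1986), and the repeated use of Stein's equation found in Kim and Park (2018) and Fang and Liu (2022).

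Section 2 treats distributions with a finite fourth moment and a smooth positive density, at ranks in a fixed central range. It gives a necessary and sufficient condition for Gaussian approximation in total variation. It also gives the limit of the distance when the gaps diverge, and this limit does not depend on the distribution.

Section 3 shows that the CV-plot of an exponential sample is an explicit Markov chain. This leads to an expansion that is valid for every set of ranks and has absolute constants.

Section 4 gives the exact order of the error in the limit theorem for $T_m$ under exponentiality, uniformly in $n$ and $m$ with $n/2^m\in\{2,3,\dots\}$. Rates are proved only for exponential samples, and the constants are not evaluated numerically.

## 2 The residual coefficient of variation

Let $X\ge0$ have a continuous distribution function $F$. Put $q(s)=F^{-1}(1-s)$ and
$$CV(t)=\mathrm{Var}(X-t\mid X>t)^{1/2}\big/E(X-t\mid X>t).$$
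Write $X_{[1]}>\dots>X_{[n]}$ for an ordered independent sample, and $X_{[n+1]}=0$. Let $c_k$ be the empirical CV, with divisor $k$, of the exceedances $X_{[j]}-X_{[k+1]}$, $j\le k$. Define
$$Y_k=\sqrt k\,\{c_k-CV(q(k/n))\}.$$
A *grid* is a set of ranks $K=\{k_1<\dots<k_r\}$. Its gaps are $d_1=k_1$ and $d_i=k_i-k_{i-1}$. We put
$$Y_K=(Y_k)_{k\in K},\qquad \Delta=\sum_{i=1}^r\frac1{d_i}.$$
The Cauchy–Schwarz inequality gives $r^2\le n\Delta$.

We write $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and $\mathcal H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let random variables stand for their laws. The standard normal distribution function and density are $\Phi$ and $\varphi$. The Hermite polynomials are $H_0=1$, $H_1=x$, $H_2=x^2-1$ and $H_3=x^3-3x$. Constants $C$ may change from line to line.

Two auxiliary facts are needed first.

**Proposition 1.** *For each $n$, let $U$ be $\mathcal F_0$-measurable, let $J_1,\dots,J_r$ be adapted to a filtration $(\mathcal F_i)$, and let $\nu_1,\dots,\nu_r$ be nonrandom laws. Put $h_i=\mathcal H^2(\mathcal L(J_i\mid\mathcal F_{i-1}),\nu_i)$. If $\sum h_i\to0$ in probability, then the total variation distance between $(U,J_1,\dots,J_r)$ and $\mathcal L(U)\otimes\nu_1\otimes\dots\otimes\nu_r$ tends to zero.*

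**Proof.** Fix $\epsilon\in(0,1)$. From the first index at which the predictable sum $h_1+\dots+h_i$ exceeds $\epsilon$, replace the $J_i$ by independent variables with laws $\nu_i$. This changes the vector with probability $o(1)$, so we may assume $\sum h_i\le\epsilon$.

Let $g_i$ be the density of the absolutely continuous part of $\nu_i$ with respect to $\mathcal L(J_i\mid\mathcal F_{i-1})$, and put $L=\prod g_i(J_i)$. Then $EL\le1$ and $E[\sqrt L/\prod(1-h_i/2)]=1$. Hence $E\sqrt L\ge1-\epsilon/2$, so that $E(1-\sqrt L)^2\le\epsilon$ and $E|1-L|\le2\sqrt\epsilon$. Since $E[L1_B(U,J)]$ is at most the product measure of $B$ for every $B$, the distance is at most $2\sqrt\epsilon$. ∎

**Proposition 2.** *Let $N$ be standard normal, or let $N=(d-G)/\sqrt d$ with $G$ gamma of integer shape $d\ge3$. If $\rho:\mathbb R\to\mathbb R$ has Lipschitz constant $\kappa\le1/2$, then*
$$\mathcal H^2(N+\rho(N),N)\le C\{\rho(0)^2+\kappa^2\},$$
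*with $C$ absolute.*

**Proof.** Let $w$ be the square root of the density of $N$. It is absolutely continuous, and $\int(1+z^2)w'(z)^2dz\le C$. Indeed, in the gamma case the integral is $\frac14E[(1+N^2)\,d\,(d-1-G)^2/G^2]$. This is finite for $d\ge3$ and, by Hölder's inequality, bounded as $d\to\infty$.

A change of variables shows that the squared distance is
$$\int\Big\{w(x)-w(x+\rho(x))\sqrt{1+\rho'(x)}\Big\}^2dx\le C\kappa^2+2\int_0^1\!\!\int\rho(x)^2\,w'(x+s\rho(x))^2\,dx\,ds.$$
With $z=x+s\rho(x)$ we have $dx\le2\,dz$ and $|\rho(x)|\le2|\rho(0)|+2\kappa|z|$. The bound follows. ∎

**Theorem 3.** *Assume that $EX^4<\infty$, that the support of $X$ is an interval, and that $X$ has a density $f$ which is positive and twice continuously differentiable in its interior. Fix $0<p_1<p_2<1$. There is a continuous centred Gaussian process $Z$ on $[p_1,p_2]$ with the following properties. For any sequence of grids $K\subset[np_1,np_2]$, put*
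$$\delta_n=d_{TV}\big(Y_K,\ (Z(k/n))_{k\in K}\big).$$

*(a) If $\min_id_i\to\infty$, then $\delta_n=2\Phi\big(\sqrt{\Delta/6}\big)-1+o(1)$.*

*(b) For arbitrary gaps, $\delta_n\to0$ if and only if $\Delta\to0$.*

For finitely many fixed proportions $k_i/n$ we have $\Delta=O(1/n)$. Thus $Z$ is the finite-dimensional limit of $Y$.

**Proof.** Constants in this proof depend on $F,p_1,p_2$. We write $\tilde O(a)$ for terms bounded by $a(\log n)^C$, simultaneously for all indices, with probability tending to one.

*Step 1: linearization.* Put $t_k=X_{[k+1]}$. By the representation of Rényi (1953),
$$F(t_k)=F(t_{k-1})\exp\{-\eta_k/(n-k)\},\tag{1}$$
where $\eta_k$ is standard exponential and independent of $X_{[1]},\dots,X_{[k]}$. Let $u_k=n^{-1}\sum_{j\le k}(X_{[j]},X_{[j]}^2)$, and let superscripts denote coordinates. Then $u_{k+1}-u_k=(t_k,t_k^2)/n$ and
$$c_k=h(k/n,u_k,t_k),\qquad h(s,u,t)=\frac{\{su^{(2)}-(u^{(1)})^2\}^{1/2}}{u^{(1)}-st}.$$

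Fix $p_0\in(0,p_1)$ and put $k_0=\lceil np_0\rceil$. Consider the state $x_k=(u_k,c_k)$ and the curve
$$x(s)=\Big(\int_0^sq,\ \int_0^sq^2,\ CV(q(s))\Big),\qquad p_0\le s\le p_2.$$
Near this curve $\partial_th>0$, and $t_k$ is a smooth function of $(k/n,x_k)$. In that neighbourhood, for $\eta_{k+1}\le2\log n$, Taylor's formula gives
$$x_{k+1}-x_k=\frac1n\big\{a(k/n,x_k)+\sigma(k/n,x_k)(1-\eta_{k+1})\,\mathbf e\big\}+O\big(n^{-2}\log^2n\big).$$
Here $\mathbf e=(0,0,1)'$ and
$$\sigma=\frac{F(t)\,\partial_th}{(1-s)f(t)}>0,\qquad a=\big(t,\ t^2,\ \partial_sh+\partial_uh\cdot(t,t^2)-\sigma\big).$$
Both functions are $C^2$, and $x'(s)=a(s,x(s))$. Put $V_k=\sqrt n\{x_k-x(k/n)\}$, $A(s)=\partial_xa(s,x(s))$ and $\sigma(s)=\sigma(s,x(s))$. As long as $|V_k|\le\log n$,
$$V_{k+1}-V_k=n^{-1}A(k/n)V_k+n^{-1/2}\sigma(k/n,x_k)(1-\eta_{k+1})\,\mathbf e+\tilde O(n^{-3/2}).\tag{2}$$

There are $O_p(\sqrt n)$ observations between $t_{k_0}$ and $q(p_0)$, and these two points are $O_p(n^{-1/2})$ apart. Therefore
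$$u_{k_0}^{(j)}=\frac1n\sum_{i=1}^n\{X_i^j-q(p_0)^j\}_++p_0q(p_0)^j+O_p(1/n),\qquad j=1,2.$$
Bahadur's representation of $t_{k_0}$, the central limit theorem and the delta method show that $V_{k_0}$ converges in law to a centred Gaussian vector $U$. On an enlarged space we take $U$ independent of $(\eta_j)_{j>k_0}$, with $V_{k_0}-U=o_p(1)$.

Stop (2) when $|V_k|$ first exceeds $\log n$. Its martingale part has bounded variance, so the inequalities of Doob and Gronwall give $\max_{k_0\le k\le np_2}|V_k|=O_p(1)$.

By the exponential martingale inequality, a sum of $d$ consecutive terms $\beta_j(1-\eta_j)$, with predictable $|\beta_j|\le\beta$, is $\tilde O(\beta\sqrt d)$. Summing (2) from $k$ to $l$, with $\tau=(l-k)/n$, gives first $V_l-V_k=\tilde O(\sqrt\tau)$ and then
$$V_l-V_k=\tau A(k/n)V_k+\frac{\sigma(k/n)}{\sqrt n}\sum_{j=k+1}^l(1-\eta_j)\,\mathbf e+\tilde O\big(\sqrt\tau\,(\tau+n^{-1/2})\big).\tag{3}$$

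Let $W$ be a Brownian motion independent of $U$, and define
$$dV^*=A(s)V^*ds+\sigma(s)\,\mathbf e\,dW,\qquad V^*(p_0)=U,\qquad Z(s)=\sqrt s\,V^{*(3)}(s).$$
Then $V^*(k/n)$ also satisfies (3), with $W(l/n)-W(k/n)$ in place of $n^{-1/2}\sum(1-\eta_j)$.

*Step 2: reduction to independent variables.* Assume that $\min d_i\to\infty$ and $\Delta\to\Delta_0<\infty$. Add $k_0$ to the grid. Cut each interval between consecutive points that is longer than $n^{3/4}$ into pieces with lengths in $[n^{3/4}/3,n^{3/4}]$. Relabel the points as $k_0<k_1<\dots<k_r$, with $d_i=k_i-k_{i-1}$, and keep $K$ for the original grid.

The new pieces contribute $O(n^{-1/2})$ to $\sum1/d_i$. This sum therefore still tends to $\Delta_0$, and $r=O(\sqrt n)$. With $\tau_i=d_i/n$ and $\kappa_i=\tau_i+n^{-1/2}$,
$$\sum\kappa_i^2=O(n^{-1/4}),\qquad\sum\sqrt{\tau_i}\,\kappa_i=O(n^{-1/8}).\tag{4}$$
Let $G_i$ be the sum of the $\eta_j$ over $k_{i-1}<j\le k_i$, and put $N_i=(d_i-G_i)/\sqrt{d_i}$. Write $A_i,\sigma_i$ for the values of $A,\sigma$ at $k_{i-1}/n$.

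Let $w$ decrease linearly from $1$ at $k_0/n$ to $0$ at $p_1$, and vanish afterwards. Define $\hat V_0=U$ and
$$\hat V_i^{(3)}=V_{k_i}^{(3)}-w(k_i/n)\,(V_{k_0}-U)^{(3)}.$$
Define the other two coordinates of $\hat V_i$, and the scalar $J_i$, by
$$\hat V_i=\hat V_{i-1}+\tau_iA_i\hat V_{i-1}+\sigma_i\sqrt{\tau_i}\,J_i\,\mathbf e.\tag{5}$$
Since $w$ vanishes on the original grid, $Y_K=\Pi(U,J)$ for a nonrandom linear map $\Pi$. Subtract (3) from (5). Gronwall's inequality and (4) give $\max_i|\hat V_i-V_{k_i}|=o_p(1)$. The third coordinate then gives $J_i-N_i=\tilde O(\kappa_i)+\sqrt{\tau_i}\,o_p(1)$, uniformly in $i$. Thus
$$\sum(J_i-N_i)^2=o_p(1).\tag{6}$$

Let $\mathcal F_0$ be generated by $U$, by $X_{[1]},\dots,X_{[k_0+1]}$, and by the ratios $\eta_j/G_i$ within all the blocks. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and $G_1,\dots,G_i$. Then $N_i$ is independent of $\mathcal F_{i-1}$, and $J_i=N_i+\rho_i(N_i)$ for an $\mathcal F_{i-1}$-measurable function $\rho_i$.

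Write $k=k_{i-1}$ and $l=k_i$, and suppose that $|V_k|\le\log n$ and $G_i\le2d_i$. Differentiate (1) in $G_i$ with the ratios fixed. The derivative of $\log F(t_j)$ is $O(1/n)$ for $k<j\le l$, and for $j=l$ it equals $-\{1+O(\tau_i)\}/(n-k)$. Hence $\partial u_l/\partial G_i=O(\tau_i/n)$, while $(u_l,t_l)$ stays within $O(\tau_i)$ of $(u_k,t_k)$. It follows that
$$n\,\partial c_l/\partial G_i=-\sigma_i+O(\kappa_i\log n).$$
Now $J_i$ equals $nc_l/(\sigma_i\sqrt{d_i})$ plus an $\mathcal F_{i-1}$-measurable term. So $|\rho_i'|\le C\kappa_i\log n$ on $[-\sqrt{d_i},\sqrt{d_i}]$.

Continue $\rho_i$ by constants outside this interval. This changes $J_i$ with conditional probability at most $\Pr(G_i>2d_i)\le C/d_i^2$. Proposition 2 gives, on $\{|V_k|\le\log n\}$,
$$\mathcal H^2\big(\mathcal L(J_i\mid\mathcal F_{i-1}),N_i\big)\le C\{\rho_i(0)^2+\kappa_i^2\log^2n+d_i^{-2}\}.$$
We have $\sum d_i^{-2}\to0$ and $|\rho_i(0)|\le|J_i-N_i|+\tilde O(\kappa_i)$. By (4), (6) and Proposition 1, $d_{TV}((U,J),(U,N))\to0$.

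Apply the same construction to $V^*$. The $N_i$ become the independent standard normal variables $N_i^*=\{W(k_i/n)-W(k_{i-1}/n)\}/\sqrt{\tau_i}$. Now $\mathcal F_0$ is generated by $U$, $V^*(k_0/n)$ and the Brownian bridges within the blocks. Since the equation for $V^*$ is linear, $\rho_i$ is affine with slope $O(\tau_i)$. The map $\Pi$ is unchanged, so
$$\delta_n=d_{TV}\big(\Pi(U,N),\Pi(U,N^*)\big)+o(1).\tag{7}$$

*Step 3: the distance.* For $|x|\le\sqrt d/2$, Stirling's formula shows that the logarithm of the ratio of the density of $(d-G)/\sqrt d$ to $\varphi$ is
$$-\frac{H_3(x)}{3\sqrt d}+\frac1d\Big(-\frac{x^4}4+\frac{x^2}2-\frac1{12}\Big)+O\big(d^{-3/2}(1+|x|^5)\big).$$
The polynomial in parentheses has normal mean $-1/3$. Under the normal law, the likelihood ratio $L$ of $(U,N)$ to $(U,N^*)$ therefore satisfies
$$\log L=S-\frac{\Delta_0}3+o_p(1),\qquad S=-\frac13\sum\frac{H_3(N_i^*)}{\sqrt{d_i}}\ \xrightarrow{d}\ N\Big(0,\frac{2\Delta_0}3\Big).$$
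The distance between these two product laws is $E(1-L)_+\to2\Phi(\sqrt{\Delta_0/6})-1$. This bounds the limit of (7) from above, and settles the case $\Delta_0=0$.

For the lower bound, run (5) with $J=N^*$. When $k_{i-1},k_i\in K$, the vector $\Pi(U,N^*)$ determines
$$\frac{(\hat V_i-\hat V_{i-1})^{(3)}}{\sigma_i\sqrt{\tau_i}}=N_i^*+\sqrt{\tau_i}\,b_i,$$
where $b_i$ is predictable and has bounded moments of every order. Let $S'$ be the sum $S$ restricted to these indices, with $N_i^*+\sqrt{\tau_i}b_i$ in place of $N_i^*$. The omitted terms have total variance $O(n^{-1/2})$, and expanding $H_3$ gives
$$S'-S=-n^{-1/2}\sum b_iH_2(N_i^*)+O_p\Big(\sum\tau_id_i^{-1/2}\Big)+o_p(1).$$
The first term is a martingale sum with variance $O(r/n)$, so $S'-S=o_p(1)$.

The event $\{S'>\Delta_0/3\}$ depends only on the value of $\Pi$. It differs from $\{L>1\}$ by an event whose probability tends to zero under the normal law. The same holds under the law of $(U,N)$, which is contiguous to the normal law by Le Cam's first lemma. Hence the upper bound is attained.

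*Step 4: the remaining cases.* If $\min d_i\to\infty$ and $\Delta\to\infty$, the grids have initial segments whose value of $\Delta$ tends to any given $\Delta_0$. Deleting coordinates cannot increase the distance, so $\delta_n\to1$. Passing to subsequences proves (a).

Suppose next that some gap $l-k$ equals a fixed $d$ along a subsequence. By (3), $\sqrt n\,(V_l-V_k)^{(3)}/\sigma(k/n)$ converges in law to $d-G$, with $G$ gamma of shape $d$. Its counterpart for $V^*$ converges to $N(0,d)$. So $\delta_n$ stays away from zero along that subsequence. Together with (a), this proves (b). ∎

**Example 4.** Theorem 3 applies to every GPD with $\xi<1/4$, and to the absolute value of a Student variable with more than four degrees of freedom. Take every $d$-th rank in $[np_1,np_2]$. Then $\delta_n\to0$ exactly when $d/\sqrt n\to\infty$. If $d/\sqrt n\to a\in(0,\infty)$, then
$$\delta_n\to2\Phi\Big(a^{-1}\sqrt{(p_2-p_1)/6}\Big)-1.$$
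Since $r^2\le n\Delta$, no placement of the ranks allows more than $o(\sqrt n)$ thresholds.

## 3 The CV-plot of an exponential sample

From now on the sample is exponential, so $Y_k=\sqrt k\,(c_k-1)$. All ranks are allowed, and constants do not depend on $n$ or on the grid. By scale invariance we take the mean to be one.

The Gaussian comparison is $Z_k=W(k)/\sqrt k$, with $W$ a standard Brownian motion. This is the stationary Ornstein–Uhlenbeck process at time $\log k$. The plot has an autoregressive structure of its own for every sample size.

**Proposition 5.** *There are independent standard exponential variables $\eta_1,\dots,\eta_{n-1}$ such that*
$$c_1=0,\qquad c_{k+1}^2=e^{-2\eta_k/k}\ \frac{(k+1)c_k^2+1}{k}.\tag{8}$$
*Hence $(c_k)$ is a Markov chain whose transitions do not depend on $n$. Moreover, $Ec_k^2=(k-1)/(k+1)$ and $\sup_kE|Y_k|^p<\infty$ for every $p\ge1$.*

**Proof.** By Rényi's representation, the sums
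$$S_k=\sum_{j\le k}(X_{[j]}-X_{[k+1]})=\sum_{j\le k}j\,(X_{[j]}-X_{[j+1]})$$
have independent standard exponential increments. The ratios $S_k/S_{k+1}$ are thus independent Beta$(k,1)$ variables, which we write as $e^{-\eta_k/k}$.

Let $Q_k$ be the sum of squared deviations of $X_{[1]},\dots,X_{[k]}$ from their mean. The next observation lies $S_k/k$ below that mean, so $Q_{k+1}=Q_k+S_k^2/\{k(k+1)\}$. Since $c_k^2=kQ_k/S_k^2$, this gives (8). The value of $Ec_k^2$ follows by induction.

For the moments, take $n=k$. Then $c_k$ is independent of the sample mean $\bar X$, and $\bar X^2(c_k^2-1)=\overline{X^2}-2\bar X^2$ has $L^p$ norm $O(k^{-1/2})$. Finally, $E\bar X^{2p}\ge1$ and $|c_k-1|\le|c_k^2-1|$. ∎

Iterating (8) gives, for $1\le k<l$,
$$c_l^2=\frac lk\,c_k^2\,e^{-2L_k}+\sum_{j=k}^{l-1}\frac{l\,e^{-2L_j}}{j(j+1)},\qquad L_j=\sum_{i=j}^{l-1}\frac{\eta_i}i.\tag{9}$$
Put $Y_0=0$ and $d=l-k$, and define the innovation
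$$I=\big(\sqrt l\,Y_l-\sqrt k\,Y_k\big)/\sqrt d.$$
For the process $Z$, the innovations over successive gaps are independent and standard normal.

**Proposition 6.** *Let $k=0<l$ or $k<l\le2k$. There is a polynomial*
$$\pi_{k,l}(y,x)=(\alpha_0+\alpha_1y^2)\,x+\alpha_2\,yH_2(x)+\alpha_3H_3(x),$$
*with coefficients bounded uniformly in $k$ and $l$, such that*
$$\Big|E[g(I)\mid Y_k=y]-\int g(x)\Big\{1+\frac{\pi_{k,l}(y,x)}{\sqrt d}\Big\}\varphi(x)\,dx\Big|\le\frac{C_p(1+|y|)^{C_p}}d\tag{10}$$
*for every $p\ge0$ and every measurable $g$ with $|g(x)|\le(1+|x|)^p$. If $k=0$, then $\alpha_0=-3/2$. If $k\ge1$, then $|\alpha_3+1/3|\le Cd/l$.*

**Proof.** *The case $k=0$.* Here $c_l$ is distributed as a function of the means of $X$ and $X^2$ in a sample of size $l$, and this function is smooth near their expectations. The variable $X$ has all moments and a positive density on an interval, where $1,x,x^2$ are linearly independent. Under these conditions, Theorem 2(a) of Bhattacharya and Ghosh (1978) gives an expansion
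$$\varphi(x)\Big\{1+\sum_{j=1}^4l^{-j/2}P_j(x)\Big\}$$
for the law of $Y_l$, with error $o(l^{-2})$ uniformly over Borel sets. The $P_j$ are polynomials, and $P_1$ is odd of degree at most three.

By Cauchy–Schwarz and Proposition 5, the error is $O(1/l)$ in total variation weighted by $(1+|x|)^p$. This gives (10) with $\pi_{0,l}=P_1$. Letting $l\to\infty$ in
$$2\sqrt l\,EY_l+EY_l^2=l\,(Ec_l^2-1)=-2l/(l+1)$$
gives $\alpha_0=-3/2$.

*Expansion of $I$ for $k\ge1$.* We work conditionally on $Y_k=y$. In the rest of this proof, $O(a)$ denotes a variable whose $L^s$ norm is at most $C_s\,a\,(1+|y|)^{C_s}$ for every $s$. A *form* is a homogeneous polynomial whose coefficients depend only on $k,l$ and have uniformly bounded absolute sum. Put
$$\epsilon=d^{-1/2},\qquad\theta=\frac dl\le\frac12,\qquad u=c_k-1=\sqrt\theta\,\epsilon\sqrt{l/k}\;y,\qquad N=\epsilon\sum_{i=k}^{l-1}(1-\eta_i).$$
Write $L_j=\theta(m_j+\epsilon v_j)$, where
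$$m_j=EL_j/\theta\in[0,2],\qquad v_j=\epsilon\sum_{i=j}^{l-1}\frac li(\eta_i-1)=O(1).$$
For a sequence $(a_j)$, let $\langle a\rangle=l^{-1}(ka_k+\sum_{j=k}^{l-1}a_j)$. Interchanging sums gives $l\langle L\rangle=\sum\eta_i+L_k$. Hence
$$\langle m\rangle=1+m_k/l,\qquad\langle v\rangle=-N+v_k/l,\qquad\text{where }1/l=\theta\epsilon^2.\tag{11}$$
Since $EL_j=\log(l/j)+O(d/l^2)$, formula (9) becomes
$$c_l^2=w_*(1+u)^2e^{-2\theta\epsilon v_k}+\sum_{j=k}^{l-1}w_je^{-2\theta\epsilon v_j},\tag{12}$$
with positive constants $w_*=k/l+O(\theta^2\epsilon^2)$ and $w_j=1/l+O(l^{-2})$.

The exponents in (12) are at most $2$, so the second-order Taylor remainders of the exponentials are bounded by a constant times a cube. The same is true of $\sqrt{1+x}$ on $x\ge-1$. Therefore
$$c_l-1=\frac kl\,u-\theta\epsilon\langle v\rangle+\theta\epsilon^2Q+O(\theta\epsilon^3),\tag{13}$$
where $Q$ is a bounded constant plus a quadratic form in $y$ and the $\sqrt\theta\,v_j$. As $I=(c_l-1-ku/l)/(\theta\epsilon)$, we obtain
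$$I=N+\epsilon Q+O(\epsilon^2).\tag{14}$$

Let $D=-\epsilon\sum_{i=k}^{l-1}\eta_i\,\partial/\partial\eta_i$. Then $DL_j=-\epsilon L_j$ and $Dv_j=-m_j-\epsilon v_j$. Differentiating (12),
$$c_l\,DI=w_*(1+u)^2e^{-2\theta\epsilon v_k}(m_k+\epsilon v_k)+\sum_jw_je^{-2\theta\epsilon v_j}(m_j+\epsilon v_j).$$
Since $0\le L_j\le L_k$, this shows that $0\le DI\le c_lL_k/\theta=O(1)$. It also gives
$$c_l\,DI=1+\epsilon\langle v\rangle+2\frac klm_ku-2\theta\epsilon\langle mv\rangle+O(\epsilon^2).$$
Now use $DI=c_lDI-(c_l-1)DI$ and (13). We get first $DI=1+O(\epsilon)$, and then
$$DI=1+\epsilon\Lambda+O(\epsilon^2),\tag{15}$$
where $\Lambda$ is $\langle v\rangle$ plus a linear form in $y$ and the $\theta v_j$.

The formula for $Dv_j$ shows that $D^jQ$ and $D^j\Lambda$ are $O(1)$ for $j\le2$, and that $D^3Q$, $D^2\Lambda$ and $D^3\Lambda$ are $O(\epsilon)$. With $Ev_j=0$ and (11), it also gives bounded constants $\beta_0,\dots,\beta_5$, not depending on $y$, such that
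$$\begin{gathered}EQ=\beta_0+\beta_1y^2,\qquad EDQ=\beta_2y+O(\epsilon),\qquad ED^2Q=\theta\beta_3+O(\epsilon),\\ E\Lambda=\beta_4y,\qquad ED\Lambda=-1+\theta\beta_5.\end{gathered}\tag{16}$$

*Stein's equation.* Put $\gamma(g)=\int g\varphi$, and let
$$\psi(x)=\mathcal Sg(x)=\frac1{\varphi(x)}\int_{-\infty}^x\{g-\gamma(g)\}\varphi,\qquad\text{so that}\quad\psi'-x\psi=g-\gamma(g).$$
Both $\psi$ and $\psi'$ are bounded by $C_p(1+|x|)^{p+1}$. Integration by parts gives
$$\gamma(H_j\psi)=-\frac{\gamma(H_{j+1}g)}{j+1},\qquad\gamma(H_j\psi')=\gamma(H_{j+1}\psi).\tag{17}$$

Integration by parts against the exponential density gives $E[NV]=E[DV]$. Apply this to $V=R\,\psi(I)$, with $R$ a polynomial in the $\eta_i$. The chain rule is valid because $\psi$ is locally Lipschitz and $I$ is smooth with strictly negative partial derivatives. The result is
$$E[R\,g(I)]=\gamma(g)ER-E[DR\,\psi(I)]-E[R\,(DI-1)\psi'(I)]-E[R\,(I-N)\psi(I)].\tag{18}$$
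When $R=O(1)$, the last two terms are $O(\epsilon)$ by (14) and (15).

Let $R$ be $Q$ or $\Lambda$. Apply (18) in turn to the pairs $(R,g)$, $(DR,\mathcal Sg)$ and $(D^2R,\mathcal S^2g)$. By (17), for every $g$ of polynomial growth,
$$E[R\,g(I)]=\sum_{j=0}^2\frac{ED^jR}{j!}\,\gamma(H_jg)+O(\epsilon).\tag{19}$$
On the other hand, (18) with $R=1$ gives
$$Eg(I)=\gamma(g)-\epsilon E[\Lambda\psi'(I)]-\epsilon E[Q\psi(I)]+O(\epsilon^2).$$
Evaluate the two expectations by (19), applied to $\psi'$ and $\psi$, and use (17). The coefficient of $\epsilon$ is
$$EQ\,\gamma(H_1g)+\frac{E\Lambda+EDQ}2\,\gamma(H_2g)+\Big(\frac{ED\Lambda}3+\frac{ED^2Q}6\Big)\gamma(H_3g)+O(\epsilon).$$
Substituting (16) completes the proof. ∎

The transitions can now be combined with no loss in the number of thresholds.

**Theorem 7.** *For exponential samples there is an absolute constant $C$ with the following property. For every $n$ and every grid $K\subset\{1,\dots,n\}$, there is an odd polynomial $M$ of degree at most three such that $\Delta/C\le EM(Z_K)^2\le C\Delta$ and*
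$$\sup_B\big|\Pr(Y_K\in B)-E[\{1+M(Z_K)\}1_B(Z_K)]\big|\le C\Delta.\tag{20}$$
*Moreover,*
$$C^{-1}\min(1,\sqrt\Delta)\le d_{TV}(Y_K,Z_K)\le C\min(1,\sqrt\Delta),\tag{21}$$
$$\sup_{B=-B}|\Pr(Y_K\in B)-\Pr(Z_K\in B)|\le C\Delta.\tag{22}$$

**Proof.** Suppose first that $k_i\le2k_{i-1}$ for all $i\ge2$. Put $k_0=0$ and $Z_0=0$, let $x_i$ be the innovations of $Z_K$, and set
$$b_i=d_i^{-1/2}\,\pi_{k_{i-1},k_i}(Z_{k_{i-1}},x_i),\qquad M=\sum b_i.$$
The $b_i$ are martingale differences with $Eb_i^2\le C/d_i$, so $EM^2\le C\Delta$.

Let $a_i$ be obtained by clipping $b_i$ to $[-1/4,1/4]$ and subtracting the conditional mean given the past. Then $|a_i|\le1/2$ and $Ea_i^2\le C/d_i$. Clipping changes $b_i$ by at most $b_i^2$, so $E|a_i-b_i|\le C/d_i$.

For the same reason, (10) shows that the Markov kernel with innovation density $(1+a_i)\varphi$ is within $C(1+|y|)^C/d_i$, in total variation, of the true kernel started at $y$. Replace the true kernels by these, one at a time and starting from the last. By the moment bound of Proposition 5, the law of $Y_K$ is within $C\Delta$ of the law having density $L=\prod(1+a_i)$ with respect to that of $Z_K$.

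The variable $L-1-\sum a_i$ has mean zero. It is at least $-\sum a_i^2$, because $L\ge1+\log L$ and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Thus
$$E\Big|L-1-\sum a_i\Big|\le2\sum Ea_i^2\le C\Delta,$$
and (20) follows.

For a general grid, subdivide each gap with $i\ge2$ and $k_i>2k_{i-1}$ so that consecutive ratios lie in $[4/3,2]$. To do this, double until the remaining ratio is in $(2,4]$, and then cut the remaining gap after one third of its length, rounded up. The new reciprocal gaps sum to at most $12/k_{i-1}\le12/d_{i-1}$. So the refined grid has a value of $\Delta$ at most 13 times the original one.

Let $M'$ be the polynomial of the refined grid, and put $M=E(M'\mid Z_K)$. Gaussian conditioning preserves oddness and does not raise the degree. Hence (20) and $EM^2\le C\Delta$ hold for $M$. Since $M$ is odd, (22) follows.

To bound $EM^2$ from below, choose $\theta_0\le1/2$ such that $|\alpha_3|\ge1/6$ whenever $d/l\le\theta_0$. Call a gap *short* if $d_i/k_i\le\theta_0$. Short gaps have not been subdivided. The variables $x_1$ and $H_3(x_i)/\sqrt6$, for the short gaps, are orthonormal functions of $Z_K$. Their inner products with $M$ are $-3/(2\sqrt{k_1})$ and $\alpha_3\sqrt{6/d_i}$. Bessel's inequality gives
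$$EM^2\ge\frac9{4k_1}+\frac16\sum_{\text{short}}\frac1{d_i}.$$
Every other gap with $i\ge2$ satisfies $1/d_i\le\theta_0^{-2}(1/k_{i-1}-1/k_i)$. These terms sum to at most $\theta_0^{-2}/k_1$, so $EM^2\ge\Delta/C$.

A Gaussian polynomial of degree at most three satisfies $\|M\|_4\le3^{3/2}\|M\|_2$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $E|M|\ge\|M\|_2/27$. From (20),
$$d_{TV}(Y_K,Z_K)=\tfrac12E|M|+O(\Delta).$$
This proves (21) when $\Delta\le\Delta_0$, for a small absolute constant $\Delta_0$.

It remains to bound the distance away from zero when $\Delta>\Delta_0$. If all gaps are at least $2/\Delta_0$, some initial segment of the grid has its value of $\Delta$ in $[\Delta_0/2,\Delta_0]$, and we use that segment. If $k_1<2/\Delta_0$, the inequality $Y_{k_1}\ge-\sqrt{k_1}$ gives the lower bound $\Phi(-\sqrt{2/\Delta_0})$.

Otherwise some later gap $d=l-k$ is less than $2/\Delta_0$. On $\{0\le Y_k\le1\}$ we have $1\le c_k\le2$, and (9) gives
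$$c_l^2\le(l/k)c_k^2+d/k\le(l/k)^2c_k^2.$$
Hence $I\le c_k(l^2-k^2)/k\le2d(d+2)$. The event $\{0\le Y_k\le1,\ I>2d(d+2)\}$ is therefore impossible, whereas its Gaussian probability is bounded below by an absolute constant. ∎

By (22), any simultaneous band $|Y_k|\le a_k$, $k\in K$, has coverage within $C\Delta$ of its Ornstein–Uhlenbeck value. The same bound holds for the level of any test based on a quadratic form in $Y_K$.

## 4 Testing exponentiality with multiple thresholds

Let $n=2^m\nu$, with integers $m\ge0$ and $\nu\ge2$, and put $k_i=2^i\nu$ for $0\le i\le m$. The statistic of del Castillo, Daoudi and Lockhart (2014) and its Gaussian counterpart are
$$T_m=\sum_{i=0}^mY_{k_i}^2,\qquad T_m^*=\sum_{i=0}^mZ_{k_i}^2.$$
The law of $T_m^*$ is the limit they found for fixed $m$. It is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $(2^{-|i-j|/2})_{0\le i,j\le m}$.

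Here $\Delta\le3/\nu$, so (22) already bounds the error by $C/\nu$. The true order is smaller by the factor $\sqrt{m+1}$. The lower bound will come from the bias of $T_m$.

**Proposition 8.** *For exponential samples, $EY_k^2\le1-1/(5k)$ for every $k\ge2$.*

**Proof.** Write $\mu_3$ for the third central moment. We first show by induction that $\mu_3(c_k)\ge0$. This holds for $c_2$, which is uniform.

By (8), $c_{k+1}=Bt$, where $B$ is Beta$(k,1)$ and is independent of $t=\{((k+1)c_k^2+1)/k\}^{1/2}$. An increasing convex transformation does not decrease the standardized third central moment (van Zwet, 1964, Theorem 2.2.1). Hence $\mu_3(t)\ge0$. Direct calculation gives
$$\mu_3(Bt)=EB^3\,\mu_3(t)+3\,Et\,\mathrm{Var}(t)\,\mathrm{Cov}(B,B^2)+(Et)^3\mu_3(B),$$
$$\mu_3(B)=-\frac{k-1}{(k+1)^2}\,\mathrm{Cov}(B,B^2),\qquad\mathrm{Cov}(B,B^2)>0.$$
Since $Et^2=1$, it is enough to prove
$$\mathrm{Var}(t)\ge\frac{k-1}{3(k+1)^2}.\tag{23}$$

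Now $t^2$ has the law of $(k+1)G-1$, where $G$ is the sum of the squares of $k$ uniform spacings. The Dirichlet moments (compare Moran, 1947) are
$$EG=\frac2{k+1},\qquad EG^2=\frac{4(k+5)}{(k+1)(k+2)(k+3)},\qquad EG^3=\frac{8(k^2+15k+74)}{(k+1)\cdots(k+5)}.$$
They give
$$v:=\mathrm{Var}(t^2)=\frac{4(k-1)}{(k+2)(k+3)},\qquad\vartheta:=\frac{\mu_3(t^2)}{2v}=\frac{2(5k-7)}{(k+4)(k+5)}\le\frac12.$$
Let $t'$ be an independent copy of $t$. Cauchy–Schwarz and $(t+t')^2\le2(t^2+t'^2)$ give
$$(2v)^2\le E(t-t')^2\cdot2E\big[(t^2-t'^2)^2(t^2+t'^2)\big]=16\,v\,(1+\vartheta)\,\mathrm{Var}(t).$$
Thus (23) holds if $(k+2)(k+3)(1+\vartheta)\le3(k+1)^2$. For $k\ge3$ this follows from $\vartheta\le1/2$, and for $k=2$ from $\vartheta=1/7$. The induction is complete.

Since $\mu_3(c_k)\ge0$, expanding $c_k^2$ around $Ec_k$ gives $\mathrm{Var}(c_k^2)\ge4(Ec_k)^2\mathrm{Var}(c_k)$. With $x=(Ec_k)^2/Ec_k^2$, this reads
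$$4x(1-x)\le\frac{\mathrm{Var}(c_k^2)}{(Ec_k^2)^2}=\frac{4k^2}{(k-1)(k+2)(k+3)}\le\frac{4k}{(k+1)^2}<1.$$
Hölder's inequality gives $x\ge(Ec_k^2)^2/Ec_k^4>1/2$. Hence $x\ge k/(k+1)$, that is, $Ec_k\ge\sqrt{k(k-1)}/(k+1)$. Finally,
$$EY_k^2\le\frac{2k}{k+1}\Big\{k-\sqrt{k(k-1)}\Big\}\le\frac{2k^2}{(k+1)(2k-1)}\le1-\frac1{5k}.\qquad∎$$

### 4.1 Distance to the asymptotic distribution

**Theorem 9.** *There is an absolute constant $C$ such that, for exponential samples of size $n=2^m\nu$ with integers $m\ge0$ and $\nu\ge2$,*
$$\frac1C\,\frac{2^m}{n\sqrt{m+1}}\le\sup_t\big|\Pr(T_m\le t)-\Pr(T_m^*\le t)\big|\le d_{TV}(T_m,T_m^*)\le C\,\frac{2^m}{n\sqrt{m+1}}.$$

**Proof.** Put $\omega=1/(\nu\sqrt{m+1})$. We prove the stronger upper bound
$$|Eg(T_m)-Eg(T_m^*)|\le C\omega\qquad\text{whenever}\quad|g(t)|\le1+\frac{(t-m-1)^2}{m+1}.\tag{24}$$
It suffices to consider smooth $g$ with compact support, since these determine the weighted total variation norm.

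For $-1\le j\le m$, let $P_j$ be the law of the chain $(z_0,\dots,z_m)$ that follows $(Y_{k_i})$ up to index $j$ and uses the Gaussian transitions afterwards. Thus $P_{-1}$ is the Gaussian law and $P_m$ is the true law. Under all these laws, each coordinate has uniformly bounded moments of every order. The gaps are $d_0=\nu$ and $d_i=2^{i-1}\nu$.

For $z=(z_0,\dots,z_i)$, put $R=1+i+|z|$ and
$$G_i(z)=E[g(T_m^*)\mid(Z_{k_0},\dots,Z_{k_i})=z].$$
The function $G_i$ is even, and
$$Eg(T_m)-Eg(T_m^*)=\sum_{i=0}^m(P_i-P_{i-1})\{G_i-G_i(0)\}.\tag{25}$$

*The cost of one transition.* Let $\Gamma$ be a function of $(z_0,\dots,z_i)$ with $|\Gamma|\le R^p$, for a fixed $p$. For $j\le i$, integrate out the Gaussian coordinates after $j$ and apply (10). This gives $|(P_j-P_{j-1})\Gamma|\le C(i+1)^Cd_j^{-1/2}$. Summing over $j$,
$$|(P_i-P_{-1})\Gamma|\le C(i+1)^C\nu^{-1/2}.\tag{26}$$

Suppose now that $\Gamma$ is even. By (10),
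$$(P_i-P_{i-1})\Gamma=d_i^{-1/2}P_{i-1}\tilde\Gamma+O\big((i+1)^C/d_i\big),$$
where $\tilde\Gamma(z_0,\dots,z_{i-1})$ is the integral of $\Gamma$ against $\pi\varphi$ in the last innovation. This function is odd and is bounded by $C(1+i+|(z_0,\dots,z_{i-1})|)^{p+2}$; for $i=0$ it is zero. Hence $P_{-1}\tilde\Gamma=0$, and (26) at index $i-1$ bounds $P_{i-1}\tilde\Gamma$. For even $\Gamma$ we obtain
$$|(P_i-P_{i-1})\Gamma|\le C(i+1)^C\,2^{-i/2}/\nu.\tag{27}$$

*Smoothing by the remaining thresholds.* We claim that
$$|G_i(z)-G_i(0)|\le CR^7/\sqrt{m+1}.\tag{28}$$
Put $\ell=m-i$. Given $z$, the last $\ell$ Gaussian coordinates equal $v+\zeta$. Here $v_j=2^{-j/2}z_i$, so $|v|\le|z|$, and $\zeta\sim N(0,\Sigma)$ is the autoregression with coefficient $2^{-1/2}$ started at zero.

The vector $\zeta$ is the image of a standard normal vector under $2^{-1/2}(\mathrm{Id}-2^{-1/2}\mathsf S)^{-1}$, where $\mathsf S$ is the shift matrix. So the eigenvalues of $\Sigma$ lie between two positive absolute constants. Also $|\operatorname{tr}\Sigma-\ell|\le1$.

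For $0\le s\le1$, let $w=sv+\zeta$ and $T(s)=s|z|^2+|w|^2$. Then $Eg(T(1))=G_i(z)$ and $Eg(T(0))=G_i(0)$. We have $\|T(s)-m-1\|_8\le C(R^2+\sqrt\ell)$, so $\|g(T(s))\|_4\le CR^4$. This proves (28) if $\ell<\max(10,i)$, because then $m+1\le CR$.

Otherwise, put $V=|z|^2+2v\cdot w$. Gaussian integration by parts along the vector field $w/(2|w|^2)$ gives
$$\frac d{ds}Eg(T(s))=E[g'(T(s))V]=-E\Big[g(T(s))\,\frac{V\,(\ell-2-w\cdot\Sigma^{-1}\zeta)+2v\cdot w}{2|w|^2}\Big].$$
The factors satisfy
$$\|V\|_4+\|v\cdot w\|_4\le CR^2,\qquad\|\ell-2-w\cdot\Sigma^{-1}\zeta\|_4\le CR\sqrt\ell,\qquad\big\||w|^{-2}\big\|_4\le C/\ell.$$
The last bound holds because $|w|^2$ is at least a constant times a noncentral $\chi_\ell^2$ variable, and $\ell\ge10$. By Hölder's inequality the derivative is at most $CR^7/\sqrt\ell$ in absolute value. As $\ell\ge m/2$, this proves (28).

Combining (25), (27) and (28) bounds the left side of (24) by $C\omega\sum_i(i+1)^C2^{-i/2}$. This proves (24), and with it the upper bound.

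*The lower bound.* Let $\delta$ be the supremum in the statement, and put
$$\Psi(x)=\Pr\big(T_m\le m+1+x\sqrt{m+1}\big)-\Pr\big(T_m^*\le m+1+x\sqrt{m+1}\big).$$
Apply (24) to $x^2$ times the indicator of the upper tail if $x>0$, and of the lower tail if $x<0$. This gives $|\Psi(x)|\le\min(\delta,C\omega/x^2)$. Proposition 8 gives $ET_m^*-ET_m\ge1/(5\nu)$. Therefore
$$\frac\omega5\le\frac{ET_m^*-ET_m}{\sqrt{m+1}}=\int\Psi(x)\,dx\le4\sqrt{C\omega\delta},$$
so $\delta\ge\omega/(400C)$. ∎

### 4.2 Accuracy of the critical points

**Corollary 10.** *Under the assumptions of Theorem 9, let $t_\alpha$ be the upper $\alpha$ point of $T_m^*$. Then*
$$\sup_{0<\alpha<1}|\Pr(T_m>t_\alpha)-\alpha|$$
*has exact order $2^m/(n\sqrt{m+1})$. In particular, it is at most $C/\sqrt{\log n}$ for every admissible $m$.*

**Proof.** The distribution function of $T_m^*$ is continuous and strictly increasing on $[0,\infty)$, so this supremum is the one in Theorem 9. Also $\nu^2(m+1)\ge m+\log_2\nu=\log_2n$. ∎

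For fixed $m$ the largest error in the level has order $1/n$. The asymptotic critical points remain valid even if the sample is halved until only two exceedances are left, but the error then has order $1/\sqrt{\log n}$. The sign of the bias in Proposition 8 agrees with Table 2 in the arXiv version of del Castillo, Daoudi and Lockhart (2014), where all the simulated 90% and 95% points lie below the asymptotic ones.
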